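# Learning a Hidden Star: Sharp Bounds for Stars with at Least $\sqrt n$ Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A star with $k$ edges is hidden on $n$ labeled vertices. It has to be identified, deterministically and non-adaptively, by asking which sets of vertices span an edge. Alon and Asodi determined the number of queries needed up to a polylogarithmic factor. We show that for $\sqrt n\le k\le n-2$ this number is $(1+o(1))\min\{k^3,n^2/2\}$. For fixed $\epsilon>0$, large $n$ and $(2^{-1/3}+\epsilon)n^{2/3}\le k\le n-2$, it is exactly $\lceil n(n-2)/2\rceil$, and the constant $2^{-1/3}$ is best possible. In the same two ranges we obtain, respectively, the asymptotic and the exact answer for graphs with at most $k$ edges and for $(2,k)$-cover-free families.

## 1 Introduction

Let $\mathcal H$ be a family of graphs on $V=\{1,\dots,n\}$, one of which is hidden. A query is a set $F\subseteq V$, and its answer tells whether $F$ spans an edge of the hidden graph. Following Alon and Asodi [2], we say that a family $\mathcal F$ of queries *solves the $\mathcal H$-problem* if no two members of $\mathcal H$ give the same answers to all of them. Write $m(\mathcal H)$ for the least size of such a family. The model comes from multiplex PCR experiments in genome sequencing; see [5] for Hamiltonian cycles and [3] for matchings.

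Let $\mathcal S_k$ be the family of stars with $k$ edges on $V$. The main theorem on stars in [2, Theorem 2.2] gives the following for $k\le n-2$. There is an upper bound of $\min\{\lceil n(n-2)/2\rceil,O(k^3\log n)\}$. Every solution contains $(1-o(1))\binom n2$ pairs or has size $\Omega(k^3/\log^2n)$. For $k\le\sqrt n$ the lower bound improves to $\Omega(k^3\log n/\log k)$. Closing the gaps is the first open problem of that paper.

Later progress concerned a stronger requirement. A family $\mathcal F$ is *$(2,k)$-cover-free* if, for any two vertices and any set $B$ of at most $k$ other vertices, some $F\in\mathcal F$ contains both vertices and avoids $B$. (This is the dual form of the usual definition.) Let $\mathrm{cf}(n,k)$ be the least size of such a family. Abdi and Bshouty [1] extended the method of [2] to general cover-free families. Michel and Scott [9] then proved a bound which gives $\mathrm{cf}(n,k)=\Omega(\min\{k^3,n^2\})$ for $k\ge\sqrt n$. This is the correct order of magnitude, but it leaves the constant open.

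For single vertices in place of pairs, the question of the constant is a conjecture of Erdős, Frankl and Füredi [4]. It was recently proved by Huang and Liu [7], and in its strong form by Hu and Zhang [6].

In this paper we find the constant for pairs, even under the weaker requirement of identifying a star of known size. For all $\sqrt n\le k\le n-2$ we prove that $m(\mathcal S_k)=(1+o(1))\min\{k^3,n^2/2\}$. For fixed $\epsilon>0$, large $n$ and $(2^{-1/3}+\epsilon)n^{2/3}\le k\le n-2$, we prove that $m(\mathcal S_k)=\lceil n(n-2)/2\rceil$. In [2] this exact value is obtained for $k=n-2$. The asymptotic formula also holds, in the same range, for $\mathrm{cf}(n,k)$ and for the family $\mathcal G_k$ of all graphs with at most $k$ edges. For $k<\sqrt n$ we do not improve the order of the known bounds.

The upper bounds are standard, and the new part is the lower bound. The proof in [6] rests on the inequality $\kappa^2\le\sum_x p_x^{-1}$, where $\kappa$ sets of a family are needed to cover the ground set, and $p_x$ is the probability that a random member of the family contains $x$. Its natural analogue for pairs, $\kappa^3\le\sum_xp_x^{-2}$, fails for the three edges of a triangle. We therefore take a different route. We group queries with large intersections into bounded clusters, cover each cluster by a randomized rule, and combine the rules using the nibble method.

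Section 2 states the theorem on stars and reduces it to one proposition on set systems. Section 3 develops the covering tools, and Section 4 proves the proposition. Section 5 deals with $\mathcal G_k$ and cover-free families, and Section 6 lists some open problems. We write $x_+=\max\{x,0\}$.

## 2 Stars

**Theorem 2.1**

*(i) As $n\to\infty$, uniformly for $\sqrt n\le k\le n-2$,*
$$m(\mathcal S_k)=(1+o(1))\min\{k^3,\ n^2/2\}.$$

*(ii) For every $\epsilon>0$ and all sufficiently large $n$, if $(2^{-1/3}+\epsilon)n^{2/3}\le k\le n-2$, then*
$$m(\mathcal S_k)=\left\lceil \frac{n(n-2)}2\right\rceil .$$

By (i), the constant $2^{-1/3}$ in (ii) cannot be lowered. Table 1 compares the theorem with the lower bounds of [2].

Table 1: The value of $m(\mathcal S_k)$ for large $n$.

| $k$ | Lower bound in [2] | Theorem 2.1 |
|---|---|---|
| $\sqrt n<k\le 2^{-1/3}n^{2/3}$ | $\Omega(k^3/\log^2n)$ | $(1+o(1))k^3$ |
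| $2^{-1/3}n^{2/3}<k<(2^{-1/3}+\epsilon)n^{2/3}$ | $\Omega(k^3/\log^2n)$ | $(1+o(1))n^2/2$ |
| $(2^{-1/3}+\epsilon)n^{2/3}\le k=O(n^{2/3}\log^{2/3}n)$ | $\Omega(k^3/\log^2n)$ | $\lceil n(n-2)/2\rceil$ |
| $n^{2/3}\log^{2/3}n\ll k\le n-3$ | $(1-o(1))\binom n2$ | $\lceil n(n-2)/2\rceil$ |

We start with the upper bounds. The use of $3$-designs as cover-free families is well known [10, 14], and the last assertion below is from [2].

**Proposition 2.2** *For $\sqrt n\le k\le n-2$,*
$$m(\mathcal S_k)\le m(\mathcal G_k)\le \mathrm{cf}(n,k)\le\min\left\{\binom n2,\ (1+o(1))k^3\right\}.$$
*Also, $m(\mathcal S_k)\le\lceil n(n-2)/2\rceil$ whenever $3\le k\le n-2$.*

**Proof:** Let $H_1,H_2\in\mathcal G_k$, and let $uv$ be an edge of $H_1$ but not of $H_2$. Form $B$ by taking from each edge of $H_2$ an endpoint outside $\{u,v\}$. A query that contains $u,v$ and avoids $B$ distinguishes $H_1$ from $H_2$. Hence $m(\mathcal G_k)\le\mathrm{cf}(n,k)$.

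The family of all pairs is $(2,k)$-cover-free. For a second construction, take a prime $q\ge k$ with $q=(1+o(1))k$. The inversive plane of order $q$ has $q^2+1\ge n$ points and $q^3+q$ circles. Any two points lie on $q+1$ circles, which are otherwise pairwise disjoint. So the traces of the circles on $n$ of the points form a $(2,k)$-cover-free family.

For the last assertion, query all pairs outside a fixed maximum matching. At least two edges of the star are found, and they determine its center. At most one pair through the center was not queried, and the value of $k$ decides whether it is an edge. □

For the lower bounds we fix the center of the star.

**Definition 2.3** *Let $\mathcal R$ be a family of subsets of a set $U$, each of size at least $2$. Its members are called* rows*, and a pair $(v,R)$ with $v\in R\in\mathcal R$ is an* incidence*. A set $B\subseteq U$* blocks *the incidence $(v,R)$ if it meets $R\setminus\{v\}$. It* blocks the point *$v$ if it blocks all incidences of $v$. A set $X\subseteq U$ is* $k$-resistant *if no set of fewer than $k$ points blocks two distinct points of $X$. Put*
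$$\omega(\mathcal R)=\sum_{R\in\mathcal R}\frac1{|R|+1}.$$

Given a family $\mathcal F$ of queries and $u\in V$, define
$$\mathcal R_u=\{F\setminus\{u\}: u\in F\in\mathcal F,\ |F|\ge3\},\qquad X_u=\{v\ne u:\{u,v\}\notin\mathcal F\}.$$
Sharing each query equally among its vertices gives
$$|\mathcal F|\ge\sum_{u\in V}\left(\frac{n-1-|X_u|}2+\omega(\mathcal R_u)\right).\tag{1}$$

The next lemma uses the same pair of stars as [2].

**Lemma 2.4** *If $k\le n-2$ and $\mathcal F$ solves the $\mathcal S_k$-problem, then $X_u$ is $k$-resistant with respect to $\mathcal R_u$, for every $u$.*

**Proof:** Suppose that $|B|<k$ and that $B$ blocks two points $v,w\in X_u$. Extend $B\setminus\{v,w\}$ to a $(k-1)$-subset $B'$ of $V\setminus\{u,v,w\}$. Consider the stars with center $u$ and leaf sets $B'\cup\{v\}$ and $B'\cup\{w\}$. A query $F$ that distinguishes them contains $u$, avoids $B'$, and contains exactly one of $v,w$, say $v$. Since $F\ne\{u,v\}$, the set $F\setminus\{u\}$ is a row. The incidence of $v$ with this row is not blocked by $B$, a contradiction. □

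The following proposition is the core of the paper. It is proved in Section 4.

**Proposition 2.5** *For every $\epsilon\in(0,1)$ there is a $k_0$ with the following property. If $k\ge k_0$, $|U|=N\ge k_0k$, and $X\subseteq U$ is $k$-resistant with respect to $\mathcal R$, then*
$$\omega(\mathcal R)\ge(|X|-\epsilon N)\,\frac{k^3}{N^2}.$$

For the exact result we also have to handle small sets $X$.

**Proposition 2.6** *Let $0<\epsilon\le1/2$, let $|U|=N$ be sufficiently large, and let $k\ge(2^{-1/3}+\epsilon)N^{2/3}$. Suppose that $X$ is $k$-resistant. Let $X'$ be the set of points of $X$ that cannot be blocked by at most $(k-1)/2$ points. Then $|X'|\ge|X|-1$ and $\omega(\mathcal R)\ge|X'|/2$.*

**Proof:** Two points of $X\setminus X'$ could be blocked together by $k-1$ points, so $|X'|\ge|X|-1$. Decreasing $k$ preserves resistance and can only enlarge $X'$. We may therefore assume that $k=\lceil(2^{-1/3}+\epsilon)N^{2/3}\rceil$. Then $k^3/N^2\ge\frac12+\epsilon$ and $10\le k\le N/250$.

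If $|X|\ge N/500$, then Proposition 2.5 with $\epsilon/500$ gives $\omega(\mathcal R)\ge(1-\epsilon)(\frac12+\epsilon)|X|\ge|X|/2$.

Suppose now that $0<|X|<N/500$. Put each point of $U$ in $B$ with probability $k/(8N)$. In addition, put each point of $X$ in $B$ with probability $\min\{1,k/(8|X|)\}$, all choices being independent. Then $\mathbb E|B|\le k/4$. Each unblocked incidence can be blocked by one more point. So for $v\in X'$ the expected number of unblocked incidences of $v$ is at least $(k-1)/2-k/4\ge k/5$.

A row $R$ with $a=|R\cap X|\ge1$ contributes, in expectation, at most
$$a\,e^{-(a-1)k/(8|X|)}\,e^{-(|R|-1)k/(8N)}\le\left(1+\frac{8|X|}k\right)\frac{10N}{k(|R|+1)}$$
unblocked incidences of points of $X$. Here we used $xe^{-cx}\le1/c$ twice. Summing over the rows, and using $k+8|X|\le N/50$, we get
$$\omega(\mathcal R)\ge\frac{|X'|k^3}{50N(k+8|X|)}\ge\frac{|X'|k^3}{N^2}\ge\frac{|X'|}2.\qquad\square$$

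**Proof of Theorem 2.1:** The upper bounds are in Proposition 2.2. Let $\mathcal F$ solve the $\mathcal S_k$-problem, and put $N=n-1$.

For (ii) we may assume $\epsilon\le 1/2$. By Lemma 2.4 and Proposition 2.6, each summand in (1) is at least $(n-2)/2$. Hence $|\mathcal F|\ge\lceil n(n-2)/2\rceil$.

By (ii), it suffices to prove (i) for $k\le n^{2/3}$. For any fixed $\epsilon\in(0,1)$ and large $n$, Proposition 2.5 shows that each summand in (1) is at least
$$\min\left\{\frac N2,\frac{k^3}N\right\}-\frac{\epsilon k^3}N\ge(1-3\epsilon)\min\left\{\frac N2,\frac{k^3}N\right\}.$$
Summing over $u$ completes the proof. □

## 3 Random Covers

In the first three statements, $\Gamma$ is a finite set whose nonempty subsets $P$ carry weights $y_P\ge0$. For $j\in\Gamma$ let $s_j=\sum_{P\ni j}y_P$, and for $S\subseteq\Gamma$ let $\|S\|=(\sum_{j\in S}s_j^{-2})^{1/2}$. The first lemma is similar in spirit to [6, Lemma 2.2], but it bounds the probability of using each individual set.

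**Lemma 3.1** *If $s_j>0$ for all $j\in S$, then there is a random family of sets covering $S$ which contains each $P$ with probability at most $y_P\|S\|$.*

**Proof:** For $0\le\theta\le1$ we have
$$(s-\theta)^2\ge s^2(1-\theta)\ \text{ if } s\ge2,\qquad (s-\theta)^2\ge\tfrac34s^2(1-\theta)\ \text{ if } s\ge\tfrac43.\tag{2}$$
The first inequality follows by expanding. For $4/3\le s\le2$, the second follows from $(s-\theta)^2\ge4(s-1)(1-\theta)$ and $4(s-1)\ge3s^2/4$.

We use induction on $|S|$, the empty set being trivial. Rescale the weights so that $\|S\|=1$, and let $1$ be an element of $S$ with the smallest $s_j$. Then $s_1\ge1$, and $s_j\ge\sqrt2$ for the other $j\in S$.

Choose a set $P_1\ni1$, taking $P$ with probability $y_P/s_1$. Put $y'_P=y_P-\Pr(P_1=P)\ge0$ and $\theta_j=\Pr(j\in P_1)$. Cover $S\setminus P_1$ by induction with the weights $y'$, for which $s'_j=s_j-\theta_j$. Then $P$ is used with probability at most $y_P-y_P'+y'_P\,\mathbb E\|S\setminus P_1\|'$, where the norm refers to $y'$. So it suffices to show that
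$$\mathbb E\big(\|S\setminus P_1\|'\big)^2=\sum_{j\in S\setminus\{1\}}\frac{1-\theta_j}{(s_j-\theta_j)^2}\le1 .$$
If all these $s_j$ are at least $2$, this follows from (2). Otherwise $s_1<2$, and by (2) the sum is at most $\frac43(1-s_1^{-2})\le1$. □

A *rule* is a randomized procedure which receives a set $S\subseteq\Gamma$ and selects some subsets of $\Gamma$. It must either cover $S$ or declare failure. Define
$$\chi(s)=1-s\ \text{ for } s\le\tfrac23,\qquad \chi(s)=\frac4{27s^2}\ \text{ for } s\ge\tfrac23 .$$
For $s>0$ we have $1-s\le\chi(s)\le4/(27s^2)$.

**Corollary 3.2** *For every fixed $S$ there is a rule which selects each $P$ with probability at most $y_P$, and fails with probability at most $\sum_{j\in S}\chi(s_j)$.*

**Proof:** We may assume that $S\neq\emptyset$ and that $s_j>0$ on $S$, since $\chi(0)=1$. Use Lemma 3.1 with probability $\min\{1,1/\|S\|\}$, and fail otherwise. The failure probability is at most $\chi(1/\|S\|)$. The function $x\mapsto\chi(x^{-1/2})$ is concave and tends to $0$ at $0$, so it is subadditive. □

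We also need a version in which some elements have already been covered at random.

**Lemma 3.3** *Suppose that all $s_j$ are positive. Let $S$ be a random subset of $\Gamma$ with $\Pr(j\in S)=p_j=e^{-t_j}$, and with $\Pr(i,j\in S)\ge p_ip_j$ for all $i,j$. Then there is a rule which, on input $S$, selects each $P$ with overall probability at most $y_P$ and fails with overall probability at most*
$$\beta=\sum_{j\in\Gamma}\beta_j,\qquad\text{where }\ \beta_j=\frac4{27s_j(s_j+t_j)}.$$

**Proof:** We may assume that $0<\beta<1$. Put $Q_j=s_j(s_j+t_j)$, and let $Q=Q_1$ be the smallest of these numbers. Write $s_j=\sqrt{Q_j}\,e^{-a_j}$ with $a_j\ge0$. Then $t_j=2\sqrt{Q_j}\sinh a_j$.

*Case 1: $Q\ge1$ or $\beta\ge4/(11Q)$.* Fail with probability $\beta$, independently of $S$, and otherwise apply Lemma 3.1. We have $p_j/s_j^2\le r/Q_j$, where
$$r=\max_{a\ge0}\exp(2a-2\sqrt Q\sinh a).$$
Hence $\mathbb E\|S\|^2\le\frac{27}4r\beta$, and it suffices to show that $\frac{27}4r\beta(1-\beta)^2\le1$.

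If $Q\ge1$, then $r=1$ and this is clear. Otherwise put $\zeta=\sqrt{1-Q}$. Then $\zeta^2<7/11$ because $\beta<1$, and $r=\frac{1+\zeta}{1-\zeta}e^{-2\zeta}$. Since $x(1-x)^2$ decreases on $[1/3,1]$, we may replace $\beta$ by $4/(11Q)$, and obtain
$$\frac{27}4r\beta(1-\beta)^2\le\frac{27(7-11\zeta^2)^2}{1331(1-\zeta^2)^3}\cdot\frac{1+\zeta}{1-\zeta}e^{-2\zeta}.$$
The right side equals $1323/1331$ at $\zeta=0$, and its logarithmic derivative is
$$-\frac{2\zeta(11\zeta^3+11\zeta^2-7\zeta+1)}{(1-\zeta^2)(7-11\zeta^2)}.$$
The cubic is clearly positive for $0\le\zeta\le1/7$. For $\zeta\ge1/7$ it is at least $\frac{88}7\zeta^2-7\zeta+1$, which has no real root. So the right side is always less than $1$.

*Case 2: $Q<1$ and $\beta<4/(11Q)$.* Put $\beta'=\beta-\beta_1$, so that $\beta'<\frac{16}{11}\beta_1$. We will choose a number $\rho$ with $0<\rho\le\min\{1,s_1e^{t_1}\}$.

Fail at once with probability $1-\rho$, independently of $S$. Otherwise proceed as follows, with probabilities conditional on this event. If $1\in S$, select a set $P_1\ni1$, taking $P$ with probability $y_P/s_1$. If $1\notin S$, put $P_1=\emptyset$. Then apply Corollary 3.2 to $S\setminus P_1$ with the weights $y_P/\rho-\Pr(P_1=P)$, which are nonnegative by the bound on $\rho$. Overall, each $P$ is selected with probability at most $y_P$.

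For $j\ne1$ put $\theta_j=\Pr(j\in P_1)$. The hypothesis $\Pr(1,j\in S)\ge p_1p_j$ gives $\Pr(j\in S\setminus P_1)\le p_j(1-\theta_j)$. Hence the overall failure probability is at most
$$1-\rho+\sum_{j\ne1}\rho\,p_jM(s_j/\rho),\qquad\text{where }\ M(\sigma)=\max_{0\le\theta\le1}(1-\theta)\chi(\sigma-\theta).\tag{3}$$

The function $M$ is nonincreasing, and
$$M(\sigma)\le(1-\sigma/2)^2\ \text{ for }\sigma\le\tfrac43,\qquad M(\sigma)\le\frac{16}{81\sigma^2}\ \text{ for }\sigma\ge\tfrac43 .$$
The second bound follows from (2). For the first, $(1-\theta)/(\sigma-\theta)^2$ increases on $0\le\theta\le\sigma-2/3$, so we may assume that $\sigma-\theta\le2/3$. Then $(1-\theta)(1-\sigma+\theta)\le(1-\sigma/2)^2$.

We claim that for $3/4\le\rho\le1$,
$$\rho\,p_jM(s_j/\rho)\le\tfrac{27}{64}\rho^2(1+3\rho)\,\beta_j.\tag{4}$$
With $\sigma=s_j/\rho$ and $\phi=1-\rho$, this says that $4\sigma M(\sigma)(s_j+t_j)e^{-t_j}\le1-\frac34\phi$.

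If $\sigma\ge4/3$, then $s_j\ge1$ and $(s_j+t_j)e^{-t_j}\le s_j$, so the left side is at most $\frac{64}{81}\rho\le1-\frac34\phi$. If $\sigma=1+x\le4/3$, we use $(s_j+t_j)e^{-t_j}\le e^{s_j-1}$. The left side is then at most
$$(1-x^2)(1-x)e^{x-\phi-\phi x}\le e^{-x^2-\phi x-\phi}\le e^{-\phi+\phi^2/4}\le1-\tfrac34\phi,$$
since $\phi\le1/4$. This proves (4).

Suppose first that $Q\le9/16$, and take $\rho=1-\beta_1<3/4$. To see that this is allowed, put $z=s_1e^{t_1}$. If $z<1$, then
$$Q(1-z)=z^2(1-z)e^{-2t_1}+z(1-z)t_1e^{-t_1}\le\tfrac4{27}\left(e^{-2t_1}+2t_1e^{-t_1}\right)\le\tfrac4{27},$$
where the last step is $t_1\le\sinh t_1$. Thus $z\ge\rho$. By the monotonicity of $M$ and by (4) at $3/4$, the $j$th summand in (3) is at most $\beta_j$. So (3) is at most $\beta$.

Finally, suppose that $9/16<Q<1$, and take $\rho=\sqrt Q$. This is allowed since $t_1\ge a_1$. By (3) and (4), we need
$$1-\rho+\tfrac{27}{64}\rho^2(1+3\rho)\beta'\le\frac4{27\rho^2}+\beta'.$$
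This is linear in $\beta'$. At $\beta'=0$ it reads $\rho^2(1-\rho)\le4/27$, and at $\beta'=\frac{16}{11}\beta_1$ it reads $\rho^2(3-2\rho)\le1$. Both hold by the inequality of arithmetic and geometric means. □

The rules will be combined using the following theorem of Kahn [8], which extends a theorem of Pippenger and Spencer [12]. Hypergraphs may have multiple edges.

**Theorem 3.4 (Kahn)** *For all $D$ and $\alpha>0$ there is a $\delta>0$ such that the following holds for all sufficiently large $M$. Suppose that a hypergraph has edges of size at most $D$ and degrees at most $M$, and that any two vertices lie in at most $\delta M$ common edges. Then its edges can be partitioned into at most $(1+\alpha)M$ matchings.*

Consider a hypergraph on $W$ with edge weights $f(e)\ge0$. Let $|f|$ be the total weight, and let $f(x)$ be the weight of the edges containing $x$. The *codegree* of two distinct vertices is the weight of the edges containing both. For $Z\subseteq W$, let $\tau(Z)$ be the least number of edges and singletons needed to cover $Z$.

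A random set $Z\subseteq W$ is *$\Lambda$-local* if there are independent random variables, called *seeds*, such that each event $x\in Z$ is determined by at most $\Lambda$ seeds, and each seed is used for at most $\Lambda$ vertices.

**Lemma 3.5** *For all $D,\Lambda$ and $\alpha>0$ there is a $\delta>0$ with the following property. If all edges have size at most $D$, all codegrees are at most $\delta$, and $Z$ is $\Lambda$-local, then*
$$\mathbb E\,\tau(Z)\le|f|+\sum_{x\in W}\big(\Pr(x\in Z)-f(x)\big)_++\alpha|W|.$$

**Proof:** Put $\pi_x=\Pr(x\in Z)$. We may add singleton edges. We may also split an edge into two copies that share its weight, and delete a vertex from one copy. These operations neither increase codegrees nor decrease $\tau$. So we may assume that $f(x)=\pi_x$ for all $x$, and it remains to show that $\mathbb E\tau(Z)\le|f|+\alpha|W|$.

First let $Z=W$, so that all $f(x)=1$. For a very large $M$, replace each edge $e$ by $\lfloor Mf(e)\rfloor$ copies. By Theorem 3.4, the copies can be partitioned into exactly $\lfloor(1+\alpha/2)M\rfloor$ matchings, some of them possibly empty. A random one of these matchings has expected size at most $|f|$, and misses each vertex with probability at most $\alpha$. This proves the lemma for $Z=W$.

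In general, put $a=\alpha/4$, where we may assume $\alpha\le1$. Cover the vertices of $Z$ with $\pi_x<a$ by singletons, at expected cost at most $a|W|$, and remove all vertices with $\pi_x<a$ from the hypergraph. Next, break into singletons every edge that contains two vertices with a common seed. This adds at most $D\Lambda^2\delta|W|\le a|W|$ to the total weight. Within each edge the events $x\in Z$ are now independent. Define
$$f'(e)=f(e)\prod_{x\in e}\frac{\mathbf 1[x\in Z]}{\pi_x},\qquad \Phi_x=\sum_{e\ni x}f(e)\prod_{x'\in e\setminus\{x\}}\frac{\mathbf 1[x'\in Z]}{\pi_{x'}}.$$
Then $\mathbb E|f'|=|f|$ and $\mathbb E\Phi_x=\pi_x$. Also $f'(x)=\Phi_x/\pi_x$ when $x\in Z$.

Fix $e\ni x$. The term of $e'$ in $\Phi_x$ is independent of the term of $e$, unless $e'$ contains one of at most $D(\Lambda^2+1)$ specified vertices other than $x$. Hence $\operatorname{Var}\Phi_x\le a^{-2D}D(\Lambda^2+1)\delta$. For small $\delta$ this gives
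$$\mathbb E\sum_{x\in Z}(1-f'(x))_+\le\sum_x\frac{\mathbb E|\Phi_x-\pi_x|}a\le a|W|.$$
The weights $f'$ are supported on edges inside $Z$, and their codegrees are at most $a^{-D}\delta$. For each outcome $Z$, apply the first case to $f'$ on the vertex set $Z$, with error $a$. Taking expectations completes the proof. □

The last tool is a form of the pinning, or correlation rounding, argument of Montanari [11] and of Raghavendra and Tan [13].

**Lemma 3.6** *For all $H,\xi>0$ there is a $c>0$ with the following property. Let $|U|=N$, and let $h_v:U\to[0,H]$ be functions indexed by a finite nonempty set $Y_0$. Then there is a set $Y\subseteq Y_0$ with $|Y|\ge c|Y_0|$ such that, for a uniformly random $v\in Y$,*
$$\sum_{z,z'\in U}\operatorname{Cov}\big(h_v(z),h_v(z')\big)^2\le\xi N^2 .$$

**Proof:** Call a set *bad* if it violates this inequality. For a bad set there is a $z'$ with $\sum_z\operatorname{Cov}(h_v(z),h_v(z'))^2>\xi N$. Since $h_v(z')=\int_0^H\mathbf 1[h_v(z')>t]\,dt$, some event $A=\{h_v(z')>t\}$ satisfies $\sum_z\operatorname{Cov}(h_v(z),\mathbf 1_A)^2>\xi N/H^2$. Splitting the set according to $A$ lowers the size-weighted average of $\sum_z\operatorname{Var}h_v(z)$ over its parts by at least $\xi N/H^2$.

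Start from $Y_0$, where this quantity is at most $H^2N$. In each round split all bad parts, as long as they contain at least half of $Y_0$. There are at most $r=2H^4/\xi$ rounds. At the end, some part that is not bad has size at least $2^{-r-1}|Y_0|$. □

## 4 Blocking Two Points

In this section we prove Proposition 2.5. Suppose that
$$\omega(\mathcal R)<(|X|-\epsilon N)k^3/N^2.\tag{5}$$
In particular $|X|>\epsilon N$. We will block two points of $X$ with fewer than $k$ points. About $2k/3$ of these will be used to carry out the rules of Lemma 3.3. The rest will mainly repair failures, with each repair typically serving both points.

Put $b=N/k$ and $x_R=|R|/b$. By (5),
$$\sum_R1/x_R\le2k^2.\tag{6}$$

Choose $\eta>0$ small in terms of $\epsilon$, and then choose the following constants in order.

- $L\ge1$ is such that $x^2e^{-\eta x/2}\le\eta$ for all $x\ge L$.
- $K$ and $T$ are such that $e^{-\eta K/L^3}$ and $e^{-\eta(T-1)}$ are at most $\eta/L^2$.
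- $D=\lceil2L^2/\eta\rceil$ and $I=\lceil D^2/\eta\rceil$.
- $\delta_0=1$. Given $\delta_i$ with $i<I$, let $c_i$ bound the number of connected sets of at most $D$ vertices through a given vertex, in any graph of maximum degree at most $DL/\delta_i$. Put $\Lambda_i=D^2c_i+1$. Let $\delta_{i+1}\le\delta_i$ be small enough for Lemma 3.5 with parameters $D,\Lambda_i,\eta/(L^2c_i)$.
- $\gamma>0$ is such that $L^2c_i\gamma\le\eta$ for all $i<I$.

Further constants $\Delta,\theta,\xi,\gamma'$ are fixed below, in this order. The constant $k_0$ is chosen last, so $k$ and $b$ are large compared with all the others. The constants implicit in $O(\cdot)$ are absolute.

**Step 1: Cheap incidences.** In the first two steps we construct sets $B_v$, $v\in U$, of total size $O(\eta kN)$, which block many of the incidences of $v$. One point blocks one incidence, so any $O(\eta kN)$ incidences can be blocked directly.

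By (6), the rows with $x_R<\eta$ have at most $2\eta^2kN$ incidences. Block these directly.

For the rows with $x_R>L$, put each point in $B_v$ with probability $\eta/b$. The expected total size is $\eta kN$. The expected number of incidences of these rows left unblocked is at most $b\sum_{x_R>L}x_Re^{-\eta x_R/2}\le2\eta kN$. Block these directly.

Let $\mathcal M$ be the set of remaining rows. By (6), $|\mathcal M|\le2Lk^2$, and these rows have at most $2L^2kN$ incidences. For $v\ne z$, let $d(v,z)$ be the number of rows of $\mathcal M$ containing both points. Then $\sum_{v\ne z}d(v,z)\le2L^3N^2$. For $R\in\mathcal M$ define
$$R^*=\Big\{v\in R:\sum_{z\in R\setminus\{v\}}d(v,z)\le Kb\Big\}.$$

Add each $z\ne v$ to $B_v$ with probability $\min\{1,\eta d(v,z)/(L^3b)\}$. The expected total size is at most $2\eta kN$. An incidence $(v,R)$ with $v\notin R^*$ stays unblocked with probability at most $e^{-\eta K/L^3}\le\eta/L^2$. So all such incidences can be blocked at total cost $O(\eta kN)$.

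The definition of $R^*$ gives
$$\sum_{R'\in\mathcal M}|R^*\cap R'|\,(|R\cap R'|-1)\le KLb^2.$$
Hence, for every $R\in\mathcal M$ and every $\lambda\ge2/b$,
$$\big|\{R'\in\mathcal M:|R^*\cap R'|\ge\lambda b\}\big|\le2KL/\lambda^2.\tag{7}$$

**Step 2: Clusters.** Join two rows $R,R'\in\mathcal M$ if $|R^*\cap R'|\ge\gamma b$ or $|R\cap R'^*|\ge\gamma b$. By (7), this graph has average degree at most $4KL/\gamma^2$. For a large enough constant $\Delta$, the rows of degree greater than $\Delta$ have at most $\eta kN$ incidences. Block these directly, and let $G$ be the graph induced on the other rows.

For a set $\Gamma$ of rows of $G$, put $C_\Gamma=\bigcap_{R\in\Gamma}R^*$. Let $c_*=c_*(D,\Delta)$ bound the number of connected sets of at most $D+D^2\Delta$ rows of $G$ that contain a given row.

For each $v$, consider the components of the subgraph of $G$ induced by the rows with $v\in R^*$. A component with more than $D$ rows can be partitioned into connected sets of sizes between $D$ and $D+D^2\Delta$. To do so, take a maximal collection of disjoint connected $D$-sets, and attach each remaining connected part to an adjacent member of the collection. Call these sets, and the components with at most $D$ rows, the *parts* of $v$. Every part $\Gamma$ of $v$ satisfies $v\in C_\Gamma$.

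The number of incidences $(v,R)$ whose part has $|C_\Gamma|<\theta b$ is at most $c_*|\mathcal M|\theta b$. Choose $\theta>0$ so that this is at most $\eta kN$, and block these incidences directly. For any other part $\Gamma$ of $v$, a single point of $C_\Gamma\setminus\{v\}$ blocks all the incidences $(v,R)$ with $R\in\Gamma$. Use such a point for each of these parts that comes from a component with more than $D$ rows. The total cost is at most $2L^2kN/D\le\eta kN$.

The parts that remain are the *clusters* of $v$. Each cluster $\Gamma$ is a whole component, has at most $D$ rows, and satisfies $|C_\Gamma|\ge\theta b$. The set $B_v$ is now fixed. It blocks every incidence of $v$ outside its clusters, and $\sum_v|B_v|=O(\eta kN)$.

For a row $R$ that lies in some cluster, and for a cluster $\Gamma$, put
$$\beta_R=\frac{b^2}{3|R||R^*|},\qquad\beta_\Gamma=\min\Big\{1,\sum_{R\in\Gamma}\beta_R\Big\}.$$
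Let $\ell(v)$ be the sum of $\beta_R$ over all rows in the clusters of $v$. Each row $R$ is counted for at most $|R^*|$ points, and $|R|\ge\eta b\ge1/\eta$. So by (5),
$$\sum_v\ell(v)\le\frac{b^2}3\sum_{R\in\mathcal M}\frac1{|R|}\le(1+\eta)\frac k3(|X|-\epsilon N).$$
For small $\eta$, the average of $\ell(v)+2|B_v|$ over $X$ is therefore at most $(1-\epsilon/2)k/3$. By Markov's inequality there is a set $Y_0\subseteq X$, with $|Y_0|\ge\epsilon^2N/4$, on which
$$\ell(v)+2|B_v|\le(1-\epsilon/4)\,k/3.\tag{8}$$
Since $\beta_R\ge1/(3L^2)$, the clusters of a point of $Y_0$ contain at most $L^2k$ rows in all.

**Step 3: Choosing the two points.** For a cluster $\Gamma$ of $v\in Y_0$, let
$$C_{v,\Gamma}=\{z\in C_\Gamma\setminus\{v\}:d(v,z)\le4K/\theta\}.$$
Take any $R\in\Gamma$. As $v\in R^*$, at most $\theta b/4$ points of $R$ have $d(v,z)>4K/\theta$. Thus $|C_{v,\Gamma}|\ge\theta b/2$.

Let $\mu_{v,\Gamma}$ be the uniform measure of total mass $\beta_\Gamma$ on $C_{v,\Gamma}$, and put $h_v(z)=b\sum_\Gamma\mu_{v,\Gamma}(z)$, summing over the clusters of $v$. A point $z$ lies in at most $4K/\theta$ of the sets $C_{v,\Gamma}$. Hence
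$$\mu_{v,\Gamma}(z)\le\frac2{\theta b},\qquad h_v(z)\le H:=\frac{8K}{\theta^2},\qquad\sum_zh_v(z)\le b\,\ell(v).$$

Let $Y\subseteq Y_0$ be given by Lemma 3.6, with a constant $\xi$ to be fixed shortly. Then $|Y|/N$ is at least a positive constant. Choose $v,w\in Y$ uniformly and independently. Write $\bar h(z)=\mathbb E h_w(z)$ and $\operatorname{Cov}(z,z')=\operatorname{Cov}(h_w(z),h_w(z'))$.

For a cluster $\Gamma$ of $v$ and a cluster $\Gamma'$ of $w$, define
$$g(\Gamma,\Gamma')=b\sum_z\frac{\mu_{v,\Gamma}(z)\,\mu_{w,\Gamma'}(z)}{\bar h(z)+\eta}.$$
Put $g(\Gamma)=\sum_{\Gamma'}g(\Gamma,\Gamma')$ and $g(\Gamma')=\sum_\Gamma g(\Gamma,\Gamma')$, and let $|g|$ be the sum of all the $g(\Gamma,\Gamma')$. By independence,
$$\mathbb E|g|=\frac1b\sum_z\frac{\bar h(z)^2}{\bar h(z)+\eta}\le\mathbb E\,\ell(v).\tag{9}$$

Call $\Gamma$ *crowded* if $|C_\Gamma\cap Y|>T|Y|/k$. Sample each point of $Y$ with probability $\eta k/|Y|$. For a crowded cluster $\Gamma$ of $v$, the sample misses $C_\Gamma\setminus\{v\}$ with probability at most $e^{-\eta(T-1)}\le\eta/L^2$. Hence all crowded clusters of $v$ can be blocked by $2\eta k$ points. The same holds for $w$.

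We claim that, with $\sum^\circ$ denoting a sum over the uncrowded clusters of $v$,
$$\mathbb E\sum\nolimits^\circ\big(\beta_\Gamma-g(\Gamma)\big)_+\le2\eta k.\tag{10}$$
Write
$$\beta_\Gamma-g(\Gamma)=\sum_z\frac{\eta\,\mu_{v,\Gamma}(z)}{\bar h(z)+\eta}+A_\Gamma,\qquad A_\Gamma=\sum_z\mu_{v,\Gamma}(z)\frac{\bar h(z)-h_w(z)}{\bar h(z)+\eta}.$$
The first terms contribute at most $\frac1b\sum_z\eta\bar h(z)/(\bar h(z)+\eta)\le\eta k$ in expectation. For fixed $v$,
$$\mathbb E_wA_\Gamma^2\le\frac4{\eta^2\theta^2b^2}\sum_{z,z'\in C_\Gamma}|\operatorname{Cov}(z,z')| .$$
A given uncrowded set $\Gamma$ is a cluster of $v$ with probability at most $T/k$, because this requires $v\in C_\Gamma$. Also $C_\Gamma\subseteq R^*$ for each $R\in\Gamma$. Therefore
$$\mathbb E\sum\nolimits^\circ A_\Gamma^2\le\frac{4Tc_*}{\eta^2\theta^2b^2k}\sum_{R\in\mathcal M}\ \sum_{z,z'\in R^*}|\operatorname{Cov}(z,z')|.\tag{11}$$

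Let $d^*(z,z')$ count the rows $R\in\mathcal M$ with $z,z'\in R^*$. Then
$$\sum_{z\ne z'}d^*(z,z')^2\le\sum_{R\in\mathcal M}\sum_{z\in R^*}\sum_{z'\in R\setminus\{z\}}d(z,z')\le2KL^2N^2 .$$
We bound the diagonal terms in (11) by $H^2$, and apply Cauchy–Schwarz to the others. The double sum in (11) is then at most $\big(2L^2H^2/b+\sqrt{2KL^2\xi}\big)N^2$. Since $N^2/(b^2k)=k$, we can fix $\xi$ so that (11) is at most $\eta^2k/L^2$. There are at most $L^2k$ clusters of $v$, so Cauchy–Schwarz gives $\mathbb E\sum^\circ|A_\Gamma|\le\eta k$. This proves (10). By symmetry, (10) also holds for $w$.

Now fix $0<\gamma'\le\min\{\gamma,\theta\}$ so that $4\gamma'/(\eta\theta^2)$ is small enough to serve as $\delta$ in Lemma 3.5 with parameters $2,\max_i\Lambda_i,\eta/L^2$. A cluster of $v$ is *touched* if it has a row $R$ such that $|R^*\cap R'|\ge\gamma'b$ for some $R'\in\mathcal M$ containing $w$. Touched clusters of $w$ are defined symmetrically.

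By (7), the expected number of touched clusters is at most
$$2L^2k\cdot\frac{2KL}{\gamma'^2}\cdot\frac{Lb}{|Y|}.$$
This is bounded by a constant, and so by $\eta k$. Each touched cluster can be blocked by one point.

Call a cluster of $v$ or of $w$ *active* if it is neither crowded nor touched. Let $B^0$ consist of $B_v\cup B_w$ together with the points used above to block the inactive clusters. By (8), (9) and (10),
$$\Psi:=|B^0|+|g|+\sum_{\Gamma\text{ active}}\big(\beta_\Gamma-g(\Gamma)\big)_+$$
has expectation at most $(1-\epsilon/4)k/3+O(\eta k)$. Since $\Psi\ge0$ and $\Pr(v=w)\le\eta$, we can fix two distinct points $v,w$ with
$$\Psi\le(1-\epsilon/4)\,k/3+O(\eta k).\tag{12}$$

As $\gamma'\le\theta$, a row in an active cluster contains only one of $v,w$. In particular, the active clusters are pairwise disjoint. If $R$ and $R'$ lie in different active clusters, then
$$|R^*\cap R'|<\gamma b.\tag{13}$$
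For clusters of the same point, this holds because they are different components. If one cluster belongs to $v$ and the other to $w$, then (13) holds even with $\gamma'$ in place of $\gamma$.

**Step 4: Pieces.** It remains to meet each row of an active cluster in a point of $U'=U\setminus\{v,w\}$. There are at most $2L^2k$ such rows. As long as some point of $U'$ lies in more than $D$ of them, take that point and discard these rows. This uses at most $\eta k$ points. Let $\mathcal A$ be the set of rows left. For $z\in U'$, let $\mathcal A(z)$ be the set of those that contain $z$, so $|\mathcal A(z)|\le D$.

Define graphs $G_0\subseteq\dots\subseteq G_I$ on $\mathcal A$ by joining $R$ and $R'$ in $G_i$ if $|R\cap R'\cap U'|\ge\delta_ib$. The maximum degree of $G_i$ is at most $DL/\delta_i$. As $i$ grows, the partition of $\mathcal A(z)$ into the components of $G_i[\mathcal A(z)]$ changes at most $D$ times. So there is an $i<I$ such that this partition is the same for $i$ and $i+1$, for all but at most $DN/I$ points $z$. Fix this $i$, and call the non-exceptional points *stable*. If $u_R$ is the number of unstable points in $R$, then $\sum_{R\in\mathcal A}u_R\le D^2N/I\le\eta N$.

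A *piece* is either a component of $G_i[\mathcal A(z)]$ for a stable $z$, or a singleton $\{R\}$ with $R\in\mathcal A$. Each row lies in at most $c_i$ pieces. Define a weighted hypergraph whose vertices are the pieces, with two kinds of edges.

- For each stable $z$, the components of $G_i[\mathcal A(z)]$ form an edge of weight $2/(3b)$.
- For each $R\in\mathcal A$, the piece $\{R\}$ by itself forms an edge of weight $(u_R+1)/b+c_i\gamma$.

The edges have size at most $D$, and their total weight is at most $2k/3+O(\eta k)$. For each edge, and for each single piece, some point of $U'$ lies in all the rows involved.

All codegrees are at most $\delta_{i+1}$. Indeed, suppose that two distinct pieces $P,P'$ are both components for some stable point. Then any $R\in P$ and $R'\in P'$ are nonadjacent in $G_{i+1}$. So fewer than $\delta_{i+1}b$ points of $U'$ lie in $R\cap R'$.

Let $y_P$ be the weighted degree of the piece $P$. Call $P$ *internal* if it is contained in one active cluster, and *external* otherwise. For $R\in\mathcal A$, let $s_R$ and $t_R$ be the sums of $y_P$ over the internal and the external pieces containing $R$, respectively.

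The row $R$ has $|R|-1-u_R$ stable points, and each of them contributes $2/(3b)$ to $s_R+t_R$. By (13), each external piece containing $R$ is a component for fewer than $\gamma b$ points of $R^*$. So at least $|R^*|-1-u_R-c_i\gamma b$ points contribute to $s_R$. Adding the edges of the second kind, we get
$$s_R+t_R\ge\frac{2|R|}{3b},\qquad s_R\ge\frac{2|R^*|}{3b},\qquad\text{and hence}\qquad\frac4{27s_R(s_R+t_R)}\le\beta_R.\tag{14}$$

**Step 5: The blocking set.** Select each external piece $P$ independently with probability $1-e^{-y_P}\le y_P$. For an active cluster $\Gamma$, let $S$ be the set of rows of $\Gamma\cap\mathcal A$ that lie in no selected external piece. Then $\Pr(R\in S)=e^{-t_R}$ and $\Pr(R,R'\in S)\ge e^{-t_R-t_{R'}}$.

Apply Lemma 3.3 to $\Gamma\cap\mathcal A$, with the weights of its internal pieces, using fresh randomness for each cluster. Now every piece $P$ is selected with probability at most $y_P$. By (14), the cluster $\Gamma$ fails with probability at most $\beta_\Gamma$. Every row of $\mathcal A$ lies in a selected piece or in a failed cluster.

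Take one seed for each external piece and one for each active cluster. A cluster meets at most $Dc_i$ pieces, and a piece meets at most $D$ clusters. So the set of selected pieces and the set of failed clusters are both $\Lambda_i$-local.

Apply Lemma 3.5 to the selected pieces, in the hypergraph of Step 4, which has at most $2L^2c_ik$ vertices. It gives a set $B^1\subseteq U'$ that meets every row of every selected piece, with
$$\mathbb E|B^1|\le2k/3+O(\eta k).$$

For the failed clusters, use the hypergraph whose vertices are the active clusters. For each pair with $g(\Gamma,\Gamma')>0$, take the active members of $\{\Gamma,\Gamma'\}$ as an edge of weight $g(\Gamma,\Gamma')$. A single point of $C_{v,\Gamma}\cap C_{w,\Gamma'}$ blocks both clusters. If both are active, this intersection has fewer than $\gamma'b$ points, so
$$g(\Gamma,\Gamma')\le\frac b\eta\cdot\frac4{\theta^2b^2}\cdot\gamma'b=\frac{4\gamma'}{\eta\theta^2}.$$
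By the choice of $\gamma'$, Lemma 3.5 applies. It gives a set $B^2$ that blocks all failed clusters, with
$$\mathbb E|B^2|\le|g|+\sum_{\Gamma\text{ active}}\big(\beta_\Gamma-g(\Gamma)\big)_++2\eta k .$$

Let $B$ be the union of $B^0$, $B^1$, $B^2$ and the at most $\eta k$ points taken at the start of Step 4. Then $B$ blocks both $v$ and $w$. By (12),
$$\mathbb E|B|\le\frac{2k}3+\Psi+O(\eta k)\le k-\frac{\epsilon k}{12}+O(\eta k)<k,$$
provided that $\eta$ is small enough. This contradicts the $k$-resistance of $X$, and proves Proposition 2.5. □

## 5 General Graphs

For $k\ge\sqrt n$, stars turn out to be asymptotically as hard to learn as arbitrary graphs with at most $k$ edges.

**Theorem 5.1** *Uniformly for $\sqrt n\le k\le n-2$, both $m(\mathcal G_k)$ and $\mathrm{cf}(n,k)$ equal $(1+o(1))\min\{k^3,n^2/2\}$. For every $\epsilon>0$ and all sufficiently large $n$, both equal $\binom n2$ when $(2^{-1/3}+\epsilon)n^{2/3}\le k\le n-2$.*

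**Proof:** The first assertion follows from Theorem 2.1 and Proposition 2.2. For the second, it suffices to show that $m(\mathcal G_k)\ge\binom n2$.

Let $\mathcal F$ solve the $\mathcal G_k$-problem. Suppose that a set $B$ with $|B|<k$ blocks some $v\in X_u$. We may assume that $v\notin B$. Then no query distinguishes the graph joining $u$ to $B$ from the graph joining $u$ to $B\cup\{v\}$, a contradiction.

So Proposition 2.6 applies with $X'=X=X_u$, and gives $\omega(\mathcal R_u)\ge|X_u|/2$. By (1), $|\mathcal F|\ge n(n-1)/2$. □

## 6 Concluding Remarks

- The lower bound in Theorem 2.1(i) uses only that $k\to\infty$. The condition $k\ge\sqrt n$ comes from the construction. It would be interesting to find the leading constant for $k=n^a$ with $0<a<1/2$. For $k=n^{o(1)}$, the gap of order $\log k$ left in [2] remains.
- The error term in our lower bound tends to zero very slowly. Is there a direct argument, in the style of [6], that locates the least $k$ with $\mathrm{cf}(n,k)=\binom n2$ more precisely than $(2^{-1/3}+o(1))n^{2/3}$?
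- We have not determined the leading constants for hidden cliques of a given size, or for $(w,k)$-cover-free families with $w\ge3$.
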